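\documentclass[11pt,oneside]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\hat{\varepsilon}_{n}^{\,r}}
\newcommand{\err}{\varepsilon_{n}}

\title{A Short Proof of Consistency for\\ Resubstitution Error Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

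\begin{abstract}
We give a short, self-contained proof of the consistency of resubstitution in hypothesis spaces of finite VC dimension. The proof integrates one algebraic identity and computes one fourth moment. It needs no symmetrization, no Sauer--Shelah lemma and no exponential inequality. The consistency theorem of Marcondes and Braga-Neto is stated for every prediction rule and every loss with a uniformly bounded moment of order greater than one. We show by an example that this statement is false for unbounded losses. Under the same hypotheses, our proof gives a necessary and sufficient condition for consistency, and so covers every case in which the statement is true. These cases include bounded losses, losses with an integrable envelope, and empirical risk minimization.
\end{abstract}

\section{Introduction}

A supervised learning method turns a training sample $S_n$ into a predictor $\psi_n$, whose quality is measured by its expected loss on new data. The cheapest estimate of this quantity is the average loss of $\psi_n$ on $S_n$ itself, known as the \emph{resubstitution} estimate. Since the predictor depends on the sample, the ordinary law of large numbers does not tell whether this estimate is eventually accurate.

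\citet{MB} studied a family of generalized resubstitution estimators for regression. Their consistency results rest on one theorem, stated in their Section~4.1. It asserts that plain resubstitution is consistent, whatever the prediction rule, when the level sets of the loss have finite VC dimension and the loss has a uniformly bounded moment of some order $\alpha>1$. They deduce it from the relative deviation bounds of \citet{CGM}.

Those bounds refine the classical argument of \citet{VC}, which, in its textbook form \citep[Chapters 12 and 13]{DGL}, is the simplest earlier route to consistency that we know. It combines three separate results through a union bound. A symmetrization lemma replaces the distribution by a second sample and random signs, the Sauer--Shelah lemma \citep{Sauer,Shelah} counts the dichotomies of the sample, and the inequality of \citet{Hoeffding63} gives a tail small enough to beat that count. A different route, which also covers dependent data, builds finite approximating partitions by means of weak limits \citep{AN,vH}; it is related to the criterion of \citet{Talagrand}. Recent work has aimed at sharper bounds \citep{IVW,AHMW}.

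In this paper, we use the definition of VC dimension directly. If no $k$ points are shattered, then every $k$-tuple has a missing dichotomy, and this fact can be written as a product of $k$ factors that vanishes. Integrating the product bounds the $k$-th power of the largest deviation over the class by an \emph{average} of deviations of single sets. No supremum is left, and the fourth-moment proof of the ordinary strong law finishes the argument.

The vanishing product is not new. It is the starting point of the linear-algebraic proofs of the Sauer--Shelah lemma by \citet{Smolensky} and \citet{Gurvits}, where it is applied repeatedly to lower the degree of polynomials before counting dimensions. The fourth-moment argument goes back to \citet{Cantelli}, and the passage from sets to losses by level sets and truncation is standard \citep[see, e.g.,][]{Vapnik,AN}. The step that we have not found in the literature is to apply the identity once and integrate it against a power of the centered empirical measure.

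The paper makes two contributions:
\begin{itemize}
\item We prove the uniform law of large numbers for VC classes, and from it the consistency of resubstitution, without any of the three classical results above. The tools are Fubini's theorem and the inequalities of Jensen and Minkowski.
\item We determine the exact scope of the theorem of \citet{MB}. It cannot be proved as printed, because it has a counterexample. Under its hypotheses, resubstitution is never asymptotically optimistic, and it is consistent if and only if the very large training losses make a vanishing contribution.
\end{itemize}
The remaining sections proceed in this order:
\begin{itemize}
\item Section~\ref{SecBack} fixes the notation and the assumptions.
\item Section~\ref{SecCons} states the results, explains the idea of the proof and gives the counterexample.
\item Section~\ref{SecDisc} compares the proof with the classical one.
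\end{itemize}
Appendix~\ref{AppVC} contains the central argument, and Appendix~\ref{AppProofs} deduces the results from it.

\section{Background}
\label{SecBack}

Let $Z_1,Z_2,\dots$ be independent feature-target pairs $Z_i=(X_i,Y_i)$ with common law $\nu$ on $\sZ=\sX\times\sY$. Write $S_n=(Z_1,\dots,Z_n)$ for the sample and $\nu_n=\frac1n\sum_{i=1}^n\delta_{Z_i}$ for its empirical measure. Each predictor $\psi$ in a hypothesis space $\sH$ has a measurable loss $z\mapsto\ell(z,\psi)\in[0,\infty)$, and its true and empirical errors are
\[
L(\psi)=\int\ell(z,\psi)\,d\nu(z)
\qquad\text{and}\qquad
L_n(\psi)=\int\ell(z,\psi)\,d\nu_n(z).
\]
A \emph{prediction rule} is a sequence of maps $\Psi_n:\sZ^n\to\sH$. As usual, we understand that $(s,z)\mapsto\ell(z,\Psi_n(s))$ is measurable; no measurability condition is placed on $\sH$ as a whole. With $\psi_n=\Psi_n(S_n)$, the prediction error and its resubstitution estimator are
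\[
\err=L(\psi_n)\qquad\text{and}\qquad\res=L_n(\psi_n).
\]

The hypotheses of \citet{MB} are the following. Let $C_\ell=\sup_{z,\psi}\ell(z,\psi)\in(0,\infty]$, and let $d_{VC}(\sH,\ell)$ be the VC dimension (see Appendix~\ref{AppVC}) of the class of level sets
\[
\sA^\star=\big\{\{z:\ell(z,\psi)>b\}:\ \psi\in\sH,\ 0<b<C_\ell\big\}.
\]
It is assumed that, for some $\alpha>1$,
\begin{equation}
\label{hyp}
d_{VC}(\sH,\ell)<\infty
\qquad\text{and}\qquad
M:=\sup_{\psi\in\sH}\int\ell^{\alpha}(z,\psi)\,d\nu(z)<\infty .
\end{equation}
They also assume that the error estimate is bounded by a constant. We do not need this, and we return to it in Remark~\ref{RemBounded}.

\section{Consistency of the resubstitution error estimator}
\label{SecCons}

\begin{definition}
The estimator $\res$ is \emph{consistent} if $\res-\err\to0$ almost surely.
\end{definition}

\subsection{Consistency: bounded and truncated loss functions}

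For $T>0$, denote the estimation error under the loss truncated at $T$ by
\[
\Delta_{n,T}=\int\min\{\ell(z,\psi_n),T\}\,d(\nu_n-\nu)(z).
\]
If the loss is bounded by $T$, then $\Delta_{n,T}=\res-\err$, so the next lemma is already the consistency theorem for bounded losses.

\begin{lemma}
\label{LemTrunc}
Let $k$ be an integer greater than $d_{VC}(\sH,\ell)$ and put $K=(k4^k)^4$. For every law $\nu$, prediction rule and $T>0$,
\begin{equation}
\label{moment}
\EE\big[\Delta_{n,T}^{4k}\big]\le K\,T^{4k}\,n^{-2}.
\end{equation}
In particular, $\Delta_{n,T}\to0$ almost surely as $n\to\infty$.
\end{lemma}

The idea behind the lemma is easiest to see for half-lines.

\begin{example}[Half-lines]
If $A=(-\infty,t]\subset\mathbb{R}$, then two points lie in $A$ exactly when the larger one does:
\[
\one_A(z_1)\one_A(z_2)=\one\{z_1\le z_2\}\,\one_A(z_2)+\one\{z_2<z_1\}\,\one_A(z_1).
\]
Each term on the right has a variable that does not appear in $\one_A$. Integrate both variables against $\sigma=\nu_n-\nu$, beginning with that one. This gives
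\[
\sigma(A)^2\le\int\Big(\big|\sigma\big((-\infty,w]\big)\big|+\big|\sigma\big((-\infty,w)\big)\big|\Big)\,d(\nu_n+\nu)(w).
\]
The right-hand side does not involve $A$, and it only averages deviations of single sets. Appendix~\ref{AppVC} does the same for any VC class, with $k$ variables in place of two.
\end{example}

\subsection{Consistency: general case}

For an unbounded loss, we must account for the part of the training error that truncation removes. Define
\[
R_{n,T}=\frac1n\sum_{i=1}^n\big(\ell(Z_i,\psi_n)-T\big)_+
\qquad\text{and}\qquad
R=\lim_{T\to\infty}\,\limsup_{n\to\infty}R_{n,T}.
\]
The limit exists in $[0,\infty]$ because $R_{n,T}$ is non-increasing in $T$.

\begin{theorem}
\label{ThmMain}
Assume \eqref{hyp}. For every prediction rule, almost surely,
\[
\liminf_{n\to\infty}\,(\res-\err)\ge0
\qquad\text{and}\qquad
\limsup_{n\to\infty}\,|\res-\err|=R .
\]
Hence $\res$ is consistent if and only if $R=0$ almost surely.
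\end{theorem}

The quantity $R$ depends only on the observed training losses, and it vanishes in the usual settings.

\begin{corollary}
\label{CorCases}
Under \eqref{hyp}, each of the following implies that $\res$ is consistent:
\begin{itemize}
\item[(a)] the loss is bounded or, more generally, $\ell(z,\psi)\le F(z)$ for all $z$ and $\psi$, where $F$ is $\nu$-integrable;
\item[(b)] for some $\gamma>1$, $\limsup_n\frac1n\sum_{i=1}^n\ell^{\gamma}(Z_i,\psi_n)<\infty$ almost surely;
\item[(c)] for every $n$, $\psi_n$ minimizes $L_n$ over $\sH$.
\end{itemize}
\end{corollary}

Both results pass unchanged to any estimator whose difference from $\res$ tends to zero almost surely. This is how generalized resubstitution estimators are treated in Sections~4.2 and~4.4 of \citet{MB}.

\subsection{Failure of consistency: unbounded loss functions}

The theorem of \citet{MB} claims consistency with no condition on $R$. The next example shows that this fails, even for the quadratic loss and a countable hypothesis space.

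\begin{example}[A narrow spike]
\label{ExSpike}
Let $\sX=[0,1)$, $\sY=\mathbb{R}$ and $\ell((x,y),\psi)=(y-\psi(x))^2$. Let $X$ be uniform and $Y=0$, and take
\[
\sH=\big\{\sqrt m\,\one_I:\ m\in\{1,2,\dots\},\ I\subseteq[0,1)\text{ a half-open dyadic interval},\ |I|\le m^{-2}\big\}.
\]
The second moment of the loss of $\sqrt m\,\one_I$ is $m^2|I|\le1$. Whether this loss exceeds $b$ at $(x,y)$ is determined by the three conditions $x\in I$, $|y|\le\sqrt b$ and $|y-\sqrt m|\le\sqrt b$. Each asks whether one coordinate lies in an interval, so each yields at most $(q+1)^2$ dichotomies of $q$ points. As $(q+1)^6<2^q$ for large $q$, the VC dimension is finite. Thus \eqref{hyp} holds with $\alpha=2$.

Let $I_n$ be the longest dyadic interval of length at most $n^{-2}$ that contains $X_1$ and contains no $X_i\ne X_1$ with $i\le n$. Put $\psi_n=\sqrt n\,\one_{I_n}$. Almost surely the $X_i$ are distinct, and then
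\[
\res=1\qquad\text{and}\qquad\err=n|I_n|\le1/n
\]
for every $n$. Therefore $\res$ is not consistent.
\end{example}

\begin{remark}
The gap lies in the deviation bound quoted in Appendix~A of \citet{MB}, which normalizes both $L-L_n$ and $L_n-L$ by a moment under $\nu$. The relative deviation inequalities of \citet{CGM} use an empirical normalization for $L_n-L$. Condition (b) of Corollary~\ref{CorCases} is the corresponding repair.
\end{remark}

\begin{remark}
\label{RemBounded}
For plain resubstitution, the additional assumption of \citet{MB} is that $\res<C$ almost surely for all $n$. Example~\ref{ExSpike} satisfies it with $C=2$. One could instead read it as requiring a single constant $C$ for all prediction rules at once. Under that reading their statement is true and follows from Theorem~\ref{ThmMain}. Indeed, freezing all arguments of $\Psi_n$ but the $i$-th gives a rule for samples of size one, so $\ell(Z_i,\psi_n)<C$ almost surely by Fubini's theorem, and $R=0$.
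\end{remark}

\section{Discussion}
\label{SecDisc}

The classical proof handles the supremum over the hypothesis space by a union bound. It therefore has to make the class finite, count it, and prove a tail bound that beats the count. Here the supremum is removed by the deterministic inequality \eqref{key}, and none of these three tasks arises. The only combinatorial input is the definition of VC dimension, used on $k$ points at a time and without induction. For countable classes of sets, Appendix~\ref{AppVC} alone is a complete proof of the uniform strong law. Uncountable classes cost one more paragraph.

The price is paid in the rate. The argument gives uniform deviations of order $n^{-1/(2k)}$, whereas the classical one gives order $\sqrt{k\log n/n}$. This makes no difference to consistency, but the classical bounds remain the right tool for finite samples. We do not know whether identities on longer tuples can give the optimal rate with a comparably short proof.

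\appendix

\section{VC dimension and uniform convergence}
\label{AppVC}

\begin{definition}
A non-empty class $\sA$ of subsets of $\sZ$ \emph{shatters} the points $z_1,\dots,z_k$ if every dichotomy in $\{0,1\}^k$ equals $(\one_A(z_1),\dots,\one_A(z_k))$ for some $A\in\sA$. Its \emph{VC dimension} $d_{VC}(\sA)$ is the supremum of the $k$ for which some $k$ points are shattered.
\end{definition}

Note that a tuple with a repeated point is never shattered.

\begin{proposition}
\label{PropVC}
Let $\sA$ be a countable class of measurable sets, let $k$ be an integer greater than $d_{VC}(\sA)$, and put $D_n=\sup_{A\in\sA}|\nu_n(A)-\nu(A)|$. Then, for every law $\nu$,
\[
\EE\big[D_n^{4k}\big]\le(k4^k)^4\,n^{-2}.
\]
In particular, $\sum_nD_n^{4k}$ has finite mean, so $D_n\to0$ almost surely.
\end{proposition}

\begin{proof}
For $z=(z_1,\dots,z_k)\in\sZ^k$, take the lexicographically first dichotomy that $\sA$ does not realize on $z$, and flip all its bits to obtain $c(z)\in\{0,1\}^k$. The map $c$ is measurable because $\sA$ is countable. Every $A\in\sA$ has $\one_A(z_i)=c_i(z)$ for some $i$, that is,
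\[
\prod_{i=1}^k\big(\one_A(z_i)-c_i(z)\big)=0 .
\]
Expand this product. With $c_J=\prod_{j\in J}c_j$ and $J$ ranging over the non-empty subsets of $\{1,\dots,k\}$,
\begin{equation}
\label{identity}
\prod_{i=1}^k\one_A(z_i)=\sum_{J}(-1)^{|J|+1}\,c_J(z)\prod_{i\notin J}\one_A(z_i).
\end{equation}

Integrate each variable in \eqref{identity} against $\sigma=\nu_n-\nu$. The left-hand side gives $\sigma(A)^k$. In the term $J$, integrate first over $z_j$, where $j=\min J$, and write $w$ for the other $k-1$ variables. Only the factor $c_J$ involves $z_j$, and its integral
\[
G_J(w)=\int c_J(z)\,d\sigma(z_j)
\]
does not depend on $A$. Bound the remaining indicators by $1$, and bound $|\sigma|$ by $2\mu_n$, where $\mu_n=(\nu_n+\nu)/2$. Taking the supremum over $A$ gives
\begin{equation}
\label{key}
D_n^k\le2^{k-1}\sum_J\int|G_J|\,d\mu_n^{k-1}
=2^{k-1}\sum_J\EE\big[\,|G_J(W)|\ \big|\ S_n\big].
\end{equation}
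Here each of the $k-1$ coordinates of $W$ is drawn independently from $\mu_n$: a fair coin chooses between a fresh point with law $\nu$ and the sample point with a uniformly random index.

Now condition on the coins, the chosen indices and $W$. This fixes at most $k-1$ sample points and leaves the others independent with law $\nu$. It also turns $c_J$ into a fixed $\{0,1\}$-valued function $g$ of $z_j$, and
\[
n\,G_J(W)=\sum_{i=1}^n\Big(g(Z_i)-\int g\,d\nu\Big).
\]
All the summands lie in $[-1,1]$, and those of the points not fixed are independent and centered. The sum of the latter has fourth moment at most $3n^2$, since a product of four of them has mean zero unless its indices form two equal pairs. Hence
\[
\|G_J(W)\|_4\le\frac{k-1+(3n^2)^{1/4}}{n}\le\frac{2k}{\sqrt n},
\]
conditionally and therefore also unconditionally. The inequalities of Minkowski and Jensen, applied to \eqref{key}, give $\|D_n^k\|_4\le2^{k-1}\cdot2^k\cdot2k/\sqrt n=k4^k/\sqrt n$.
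\end{proof}

\section{Proof of results}
\label{AppProofs}

\begin{proof}[Proof of Lemma~\ref{LemTrunc}]
Put $\ell_T=\min\{\ell,T\}=\int_0^T\one\{\ell>b\}\,db$. The level sets with $b\ge C_\ell$ are empty, so
\[
|\Delta_{n,T}|\le T\sup_{A\in\sA^\star}|\nu_n(A)-\nu(A)| .
\]
If $\nu$ has finite support, then $\sA^\star$ has finitely many traces on that support and may be replaced by a finite subclass. Proposition~\ref{PropVC} then gives \eqref{moment}.

A general law is reached by the usual comparison of averages with and without repeated indices \citep[cf.][]{Hoeffding48}. Let $p=n+4k$. By Fubini's theorem, $\EE[\Delta_{n,T}^{4k}]=\int h\,d\nu^{p}$, where
\[
h(z_1,\dots,z_p)=\prod_{j=n+1}^{p}\Big(\frac1n\sum_{i=1}^n\ell_T(z_i,\psi)-\ell_T(z_j,\psi)\Big),
\qquad\psi=\Psi_n(z_1,\dots,z_n).
\]
The function $h$ is bounded and measurable, and does not depend on $\nu$. Apply the case of finite support to each realization of $\nu_N$ in place of $\nu$, and take expectations:
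\[
KT^{4k}n^{-2}\ \ge\ \EE\int h\,d\nu_N^{p}
\ =\ \frac1{N^p}\sum_{i_1,\dots,i_p=1}^N\EE\,h(Z_{i_1},\dots,Z_{i_p}).
\]
Every term with distinct indices equals $\int h\,d\nu^p$, and the proportion of such terms tends to one as $N\to\infty$. This proves \eqref{moment}. It follows that $\sum_n\Delta_{n,T}^{4k}$ has finite mean, so $\Delta_{n,T}\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Split the loss as $\ell=\min\{\ell,T\}+(\ell-T)_+$. Since $0\le(\ell-T)_+\le\ell^{\alpha}T^{1-\alpha}$, the $\nu$-integral of the second part is at most $MT^{1-\alpha}$, so
\[
\big|\res-\err-R_{n,T}\big|\le|\Delta_{n,T}|+MT^{1-\alpha}.
\]
By Lemma~\ref{LemTrunc}, almost surely $\Delta_{n,T}\to0$ for all positive integers $T$. As $R_{n,T}\ge0$, both assertions follow by letting $n\to\infty$ and then $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorCases}]
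In case (a), the ordinary strong law gives $\limsup_nR_{n,T}\le\int(F-T)_+\,d\nu$ almost surely for all integers $T$, and this bound tends to zero with $1/T$. In case (b), we have $R_{n,T}\le T^{1-\gamma}\frac1n\sum_i\ell^{\gamma}(Z_i,\psi_n)$. Thus $R=0$ almost surely in both cases, and Theorem~\ref{ThmMain} applies.

In case (c), $\res\le L_n(\psi)\to L(\psi)$ almost surely for each fixed $\psi\in\sH$. Taking a sequence of $\psi$ along which $L(\psi)\to\inf_{\sH}L$ shows that $\limsup_n\res\le\inf_{\sH}L$ almost surely. Since $\err\ge\inf_{\sH}L$, we obtain $\limsup_n(\res-\err)\le0$. The first assertion of Theorem~\ref{ThmMain} gives the matching lower bound.
\end{proof}

\end{document}
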